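\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\dom}{dom}

\title{Geodesic Property of a Greedy Algorithm\\ on Valuated Jump Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jump system is a set of integer vectors obeying a two-step exchange axiom.
Minamikawa (2022) gave a greedy algorithm that minimizes a separable convex function on a jump system while moving along an L$_1$-geodesic to a nearest optimal solution.
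We remove the separability assumption.
The algorithm that takes the largest decrease per unit of L$_1$-length has the geodesic property for every valuated jump system.
Among classes closed under adding linear functions and restricting to boxes, this is the largest one for which local search with steps of length at most two is correct.
We also strengthen the conclusion: each iterate is optimal among all solutions that are no farther from the initial solution.
For integer-valued functions, such a trajectory can be advanced to a prescribed distance, up to one unit, in polynomial time, and the loss of one unit is unavoidable.
Minamikawa's theorem follows from our results.
\end{abstract}

\section{Introduction}

Jump systems, due to Bouchet and Cunningham \cite{BC}, include matroids, delta-matroids, integral base polyhedra, and the sets of degree sequences of subgraphs of a graph.
We study the problem
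\begin{quote}
{\bf (VJM)} Minimize $f(x)$ subject to $x\in\dom f$,
\end{quote}
where $f:\Z^n\to\R\cup\{+\infty\}$ is a valuated jump system in the sense of Shao and Xu \cite{SX}; see Section~\ref{sec:vj}.
Its special cases include separable convex minimization on a jump system (JSC) and the minimization of M-convex, M$^\natural$-convex, jump M-convex and jump M$^\natural$-convex functions and of valuated delta-matroids.

Let $\mu(x)$ be the L$_1$-distance from $x$ to the set of optimal solutions.
An algorithm has the \emph{geodesic property} if every update from $x$ to $x+d$ satisfies
\[
\mu(x+d)=\mu(x)-\norm{d}_1 .
\]
On jump systems this property has been established in two incomparable settings.
Minamikawa and Shioura \cite{MS} proved it for steepest descent on jump M-convex functions.
These functions may be nonseparable, but their domains have constant parity.
Minamikawa \cite{Min} proved it for (JSC) on an arbitrary jump system, using a refinement of the greedy algorithm of Ando, Fujishige and Naitoh \cite{AFN}.
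That algorithm evaluates the separable objective at infeasible points, so it is not defined for (VJM).
Simply moving to the best neighbor fails to be geodesic, both for (JSC) \cite{Min} and for M$^\natural$-convex functions \cite{MuS}.

We divide the decrease of $f$ by the L$_1$-length of the step, which is one or two, and choose a step with the largest ratio.
Our results on this algorithm are as follows.
\begin{itemize}
\item It has the geodesic property for every instance of (VJM).
Moreover, every iterate is optimal in the smallest L$_1$-ball around the initial vector that contains it, and every nearest optimal solution is reached under some tie-breaking (Theorem~\ref{th:main}).
The algorithm of \cite{Min} lacks this optimality of the iterates even for linear functions on delta-matroids.
\item The class of functions cannot be enlarged if it is to remain closed under adding linear functions and restricting to boxes (Theorem~\ref{th:converse}).
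\item The trajectory can be followed with long steps (Theorem~\ref{th:long}).
For integer-valued $f$ this leads to a polynomial-time algorithm for minimization under an L$_1$-distance constraint.
The algorithm is exact on constant-parity domains and loses one unit of distance in general, where an exact solution needs exponentially many evaluations (Theorem~\ref{th:budget}).
\end{itemize}

The proof follows the minimizers of $f(y)+\lambda\norm{y-u}_1$ as $\lambda$ decreases to zero; in \cite{Min} this penalty appears, with a small coefficient, as a tie-breaking device.
For each $\lambda$ the minimizers form a jump system.
We show that a minimizer which is not farthest from $u$ can be moved farther away by a step of length at most two.
By parity, such a step increases the distance from $u$ by its full length, and this forces every greedy step to do the same.
The center $u$ may be infeasible.
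This freedom gives the difficult half of Minamikawa's theorem at once (Corollary~\ref{cor:repair}), and Appendix~\ref{app:min} derives the other half.
Section~\ref{sec:proofs} proves the theorems from lemmas that are proved in Section~\ref{sec:lemmas}.

We assume $n\ge2$ and write $N=\{1,\dots,n\}$, $x(I)=\sum_{i\in I}x(i)$, and $\norm{\cdot}=\norm{\cdot}_1$.
The $i$-th unit vector is $\chi_i$, and $U=\{\pm\chi_i\mid i\in N\}$.
A \emph{step} is a vector $d\in\Z^n$ with $1\le\norm d\le2$.
A \emph{box} is a product of finite integer intervals, and $[x,y]$ is the smallest box containing $x$ and $y$.
Thus $z\in[x,y]$ if and only if $\norm{x-z}+\norm{z-y}=\norm{x-y}$.
We put $\dom f=\{x\mid f(x)<+\infty\}$.
The function $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere.

\section{Preliminaries}

For a function $f$ with a minimizer and any $x\in\Z^n$, let
\[
\mu(x)=\min\{\norm{y-x}\mid y\in\arg\min f\},
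\]
and let $M^*(x)$ be the set of minimizers of $f$ at distance $\mu(x)$ from $x$.

\subsection{Separable Convex Minimization on Jump Systems}

Let $\inc(x,y)=\{s\in U\mid x+s\in[x,y]\}$.
A nonempty set $J\subseteq\Z^n$ is a \emph{jump system} if the following holds.
\begin{quote}
{\bf (J-EXC)} For all $x,y\in J$ and $s\in\inc(x,y)$, there is $t\in\inc(x+s,y)\cup\{\zero\}$ with $x+s+t\in J$.
\end{quote}
A function $g(x)=\sum_i g_i(x(i))$ is \emph{separable convex} if each $g_i:\Z\to\R$ is convex.
The problem (JSC) is to minimize $f=g+\delta_J$.
The result that we improve is the following.

\begin{thm}[{Minamikawa \cite[Theorem 3.2, Corollary 3.3]{Min}}]\label{th:min}
Suppose that $f=g+\delta_J$ has a minimizer and that $x\in J$ is not one.
Let $s^*$ minimize $g(x+s)$ among the $s\in U$ such that $f(x+s+t)<f(x)$ for some $t\in U\cup\{\zero\}$.
Let $t^*=\zero$ if $x+s^*\in J$, and otherwise let $t^*$ minimize $f(x+s^*+t)$ over $t\in U$.
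Then $\mu(x+s^*+t^*)=\mu(x)-\norm{s^*+t^*}$.
\end{thm}

\subsection{Valuated Jump Systems}\label{sec:vj}

A function $f:\Z^n\to\R\cup\{+\infty\}$ with $\dom f\ne\emptyset$ is a \emph{valuated jump system} if it satisfies the next condition.
\begin{quote}
{\bf (VJ)} If $x,y\in\dom f$, $\ell$ is affine, and the set of minimizers of $f+\ell$ on $[x,y]$ is $\{x,y\}$, then $\norm{x-y}\le2$.
\end{quote}
This is the definition of Shao and Xu \cite{SX}, written for minimization.
They also require $\dom f$ to be a jump system, which is automatic by Lemma~\ref{lem:jump}.
For $\dom f\subseteq\{0,1\}^n$ one obtains the valuated delta-matroids of Cheung, Chin, Liu and Vinzant \cite{CCLV}.

A function $f$ is \emph{jump M$^\natural$-convex} \cite{Mu21} if for all $x,y\in\dom f$ and $s\in\inc(x,y)$ there is $t\in\inc(x+s,y)\cup\{\zero\}$ with
\begin{equation}\label{eq:exc}
f(x)+f(y)\ge f(x+s+t)+f(y-s-t).
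\end{equation}
Jump M-convex functions \cite{Mu06} are those for which one can always take $t\neq\zero$.
M-convex and M$^\natural$-convex functions are also jump M$^\natural$-convex.

For a separable convex $g$, the \emph{chord} of $g$ on $[x,y]$ is the affine function $\hat g$ obtained by interpolating each $g_i$ linearly between $x(i)$ and $y(i)$, using a constant if $x(i)=y(i)$.
We have $\hat g\ge g$ on $[x,y]$, with equality at $x$ and $y$.

\begin{pro}\label{pr:class}
{\rm (i)} If $f$ is a valuated jump system, $g$ is separable convex, and $B$ is a box meeting $\dom f$, then $f+g$ and $f+\delta_B$ are valuated jump systems.\\
{\rm (ii)} If $J$ is a jump system and $g$ is separable convex, then $g+\delta_J$ is a valuated jump system.\\
{\rm (iii)} Every jump M$^\natural$-convex function is a valuated jump system.
\end{pro}

\begin{proof}
(i) If $x,y$ are the only minimizers of $f+g+\ell$ on $[x,y]$, they are also the only minimizers of $f+\hat g+\ell$ there.
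Hence $\norm{x-y}\le2$.
For $f+\delta_B$, note that $x,y\in B$ implies $[x,y]\subseteq B$.

(ii) By (i) it suffices to treat $\delta_J$.
Let $x\ne y$ be the only minimizers of $\ip p\cdot$ on $J\cap[x,y]$.
Choose $s\in\inc(x,y)$ with $|\ip ps|$ largest.
Interchanging $x$ and $y$ if necessary, we may assume $\ip ps\le0$.
The vector $t$ given by (J-EXC) satisfies $\ip p{s+t}\le0$.
So $x+s+t$ is a minimizer different from $x$, and it equals $y$.

(iii) This is the argument used in \cite{SX} for jump M-convex functions.
If $x\neq y$ are the only minimizers of $f+\ell$ on $[x,y]$, then \eqref{eq:exc} shows that $x+s+t$ is a minimizer too, so it equals $y$.
\end{proof}

\begin{example}\label{ex:parity}
Let $f=0$ on the vectors of $\{0,1\}^n$ with even sum, let $f$ take arbitrary values in $[0,+\infty]$ on those with odd sum, and let $f=+\infty$ elsewhere.
Suppose that $x,y\in\dom f$ minimize $f+\ell$ on $[x,y]$ and $\norm{x-y}\ge3$.
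The mean of $f+\ell$ over the even vectors of $[x,y]$ is $(\ell(x)+\ell(y))/2$, which is at most the minimum value.
So all these vectors, at least four in number, are minimizers, and (VJ) holds.
For $n=3$, $f(\chi_i)=1$ $(i\in N)$ and $f(1,1,1)=0$, the function is not separable and violates \eqref{eq:exc} at $\zero$ and $(1,1,1)$.
\end{example}

\subsection{Previous Results on the Geodesic Property}

\paragraph{M-convex functions.}
Shioura \cite{Sh} proved the geodesic property of steepest descent for M-convex functions.
He also showed that the iterates are optimal under an L$_1$-distance constraint and gave polynomial-time algorithms for the constrained problem.
Oki and Shioura \cite{OS} showed that $O(n^2)$ long steps suffice for each value of the slope.
These results are the models for Theorems~\ref{th:main}\,(ii), \ref{th:long} and~\ref{th:budget}.

\paragraph{Jump M-convex and M$^\natural$-convex functions.}
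The geodesic property extends to jump M-convex functions \cite{MS}.
For M$^\natural$-convex functions, Murota and Shioura \cite{MuS} showed that it fails for the usual steepest descent with respect to the L$_1$-norm, and gave a substitute inherited from the M-convex case.
The positive results in this and the preceding paragraph rest on simultaneous exchange inequalities such as \eqref{eq:exc}, which a general jump system need not satisfy.

\paragraph{Functions without simultaneous exchange.}
Iwamasa \cite{Iw} proved local optimality criteria and conjugacy theorems for convex-extensible M-convex functions over classical root systems.
Shao and Xu \cite{SX} used (VJ) to reduce weighted general factor problems to problems with parity constraints.
We are not aware of an earlier geodesic theorem for the classes of \cite{CCLV,SX}.

\section{Our Results}

Except in Theorem~\ref{th:converse}, $f$ denotes in this section a valuated jump system that has a minimizer.
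It is given by an evaluation oracle, together with a vector $x_0\in\dom f$.

\subsection{A Greedy Algorithm and Its Geodesic Property}

The \emph{slope} of a step $d$ at $x\in\dom f$ is $(f(x)-f(x+d))/\norm d$.
Let $\sigma(x)$ be the maximum of $0$ and the slopes of all steps at $x$.
It can be computed with $O(n^2)$ evaluations.

\medskip
\noindent{\bf Algorithm} \textsc{VJ-Greedy}\\
{\bf Step 0:} Set $x:=x_0$.\\
{\bf Step 1:} If $\sigma(x)=0$, output $x$ and stop.\\
{\bf Step 2:} Choose any step $d$ whose slope at $x$ is $\sigma(x)$.\\
{\bf Step 3:} Set $x:=x+d$ and return to Step 1.
\medskip

\noindent
A \emph{run} is the sequence of vectors produced under some choices in Step~2.
If $\dom f$ has constant parity, every feasible step has length two and the algorithm is ordinary steepest descent.

\begin{example}
Let $J=\{(0,0),(1,0),(3,0),(1,1),(2,1)\}$ and $g(x)=-2x(1)-x(2)$, as in \cite{Min} up to a constant.
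The best neighbor of $\zero$ is $(1,1)$, which is no closer than $\zero$ to the optimum $(3,0)$.
Its slope is $3/2$ and that of $(1,0)$ is $2$, so \textsc{VJ-Greedy} follows the geodesic $(0,0),(1,0),(3,0)$.

Next let $J=\{(a,a,b,b)\mid a,b\in\{0,1\}\}$ with linear cost $(-3,2,-2,-2)$.
From $\zero$, the rule of Theorem~\ref{th:min} moves to $(1,1,0,0)$, of cost $-1$.
\textsc{VJ-Greedy} moves the same distance to $(0,0,1,1)$, of cost $-4$.
\end{example}

For $u\in\Z^n$ and $\lambda>0$, define
\[
A_\lambda(u)=\arg\min_y\{f(y)+\lambda\norm{y-u}\},\qquad P(u)=\bigcup_{\lambda>0}A_\lambda(u).
\]

\begin{thm}\label{th:main}
Every run of \textsc{VJ-Greedy} is a finite sequence $x_0,\dots,x_m$, and the following hold.
\begin{itemize}
\item[\rm(i)] We have $x_m\in M^*(x_0)$, and for every $k<m$,
\begin{align*}
\mu(x_{k+1})&=\mu(x_k)-\norm{x_{k+1}-x_k},\\
M^*(x_{k+1})&=\{y\in M^*(x_k)\mid x_{k+1}\in[x_k,y]\}.
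\end{align*}
In particular, $\lceil\mu(x_0)/2\rceil\le m\le\mu(x_0)$.
\item[\rm(ii)] For $k<m$ we have $x_k,x_{k+1}\in A_{\sigma(x_k)}(x_0)$ and $\sigma(x_{k+1})\le\sigma(x_k)$.
In particular, every $x_k$ minimizes $f$ on $\{y\mid\norm{y-x_0}\le\norm{x_k-x_0}\}$.
\item[\rm(iii)] A vector occurs in some run from $x_0$ if and only if it belongs to $P(x_0)$.
The set of possible outputs is exactly $M^*(x_0)$.
\end{itemize}
\end{thm}

The proof also gives a statement in which the center need not be feasible.

\begin{thm}\label{th:center}
For every $u\in\Z^n$ and $z\in P(u)$, we have $\mu(z)=\mu(u)-\norm{z-u}$.
\end{thm}

\begin{cor}\label{cor:repair}
Let $u\notin\dom f$, and let $t^*$ minimize $f(u+t)$ over $t\in U$.
If $f(u+t^*)$ is finite, then $\mu(u+t^*)=\mu(u)-1$.
\end{cor}

\begin{proof}
We have $u+t^*\in A_\lambda(u)$ whenever $\lambda>f(u+t^*)-\min f$.
\end{proof}

For $f=g+\delta_J$ and $u=x+s^*$, this is the equation to which Sections 4 and 5 of \cite{Min} are devoted.
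It thus depends neither on separability nor on the choice of $s^*$.

\subsection{Maximality of the Class}

\begin{thm}\label{th:converse}
For any $f:\Z^n\to\R\cup\{+\infty\}$ with $\dom f\neq\emptyset$, let $\mathcal H$ be the family of all functions $f+\ell+\delta_B$, where $\ell$ is affine and $B$ is a box meeting $\dom f$.
The following are equivalent.
\begin{itemize}
\item[\rm(a)] $f$ is a valuated jump system.
\item[\rm(b)] For every $h\in\mathcal H$, every run of \textsc{VJ-Greedy} on $h$ ends at a minimizer and has the geodesic property.
\item[\rm(c)] For every $h\in\mathcal H$ and every $x\in\dom h\setminus\arg\min h$, some step $d$ satisfies $h(x+d)<h(x)$.
\end{itemize}
\end{thm}

\begin{proof}
Proposition~\ref{pr:class}\,(i) and Theorem~\ref{th:main} show that (a) implies (b), and (b) clearly implies (c).
Suppose that $x,y,\ell$ violate (VJ).
The function $\norm{\cdot-x}$ is affine on $[x,y]$, so $h=f+\ell-\varepsilon\norm{\cdot-x}+\delta_{[x,y]}$ belongs to $\mathcal H$.
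For small $\varepsilon>0$, the only vector with a smaller value than $x$ is $y$.
As $\norm{x-y}\ge3$, (c) fails.
\end{proof}

\subsection{Long Steps and Distance Constraints}

The number $\mu(x_0)$ can be exponential in the input size.
The next algorithm adapts the phase structure of \cite{OS} to our setting.
For linear objectives on jump systems, similar line searches are used in \cite{ST}.
The procedure $\textsc{Move}(d)$ replaces $x$ by $x+\alpha d$, where $\alpha$ is the largest nonnegative integer with $f(x+\alpha d)=f(x)-\lambda\alpha\norm d$.

\medskip
\noindent{\bf Algorithm} \textsc{VJ-LongStep}\\
{\bf Step 0:} Set $x:=x_0$.\\
{\bf Step 1:} Set $\lambda:=\sigma(x)$. If $\lambda=0$, output $x$ and stop.\\
{\bf Step 2:} For each $s\in U$ in turn, call $\textsc{Move}(s)$ and then call $\textsc{Move}(s+t)$\\
\phantom{\bf Step 2:} for each $t\in U\setminus\{\pm s\}$ in turn.\\
{\bf Step 3:} Return to Step 1.
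\medskip

\noindent
An execution of Step~2 is a \emph{phase}.

\begin{thm}\label{th:long}
The vectors visited by \textsc{VJ-LongStep} form a subsequence of a run of \textsc{VJ-Greedy}.
Each phase strictly decreases $\sigma(x)$ and can be carried out with $O(n^2\log(\mu(x_0)+2))$ evaluations.
If $f$ is integer-valued on $\dom f$, the number of phases is at most
\[
2\min\Bigl\{\sigma(x_0),\sqrt{f(x_0)-\min f}\Bigr\}.
\]
If $f$ is a linear function on a jump system, $x$ changes at most $n^2$ times in total.
\end{thm}

For an integer $r\ge1$, consider the problem
\begin{quote}
{\bf (VJM$_r$)} Minimize $f(x)$ subject to $\norm{x-x_0}\le r$.
\end{quote}

\begin{thm}\label{th:budget}
{\rm(i)} Let $f$ be integer-valued on $\dom f$.
With a number of evaluations and arithmetic operations polynomial in $n$, $\log(r+2)$ and $\log(\sigma(x_0)+2)$, one can find $z\in P(x_0)$ such that $\norm{z-x_0}\le r$ and either $z$ minimizes $f$ or $\norm{z-x_0}\ge r-1$.
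Hence $z$ is feasible for {\rm(VJM$_r$)} and
\[
f(z)\le\min\{f(x)\mid\norm{x-x_0}\le r-1\}.
\]
If $\dom f$ has constant parity, as for jump M-convex $f$, then $z$ is optimal for {\rm(VJM$_r$)}.\\
{\rm(ii)} For odd $r\le n$, every deterministic algorithm for {\rm(VJM$_r$)} makes at least $\binom nr$ evaluations in the worst case, even for the objective $-x(N)$ on a delta-matroid.
\end{thm}

\subsection{Application to Valuated Delta-Matroids}

Identify subsets of $N$ with $0$--$1$ vectors.
Then \textsc{VJ-Greedy} replaces a set $F$ by $F\triangle D$, where $D$ maximizes $(f(F)-f(F\triangle D))/|D|$ subject to $|D|\in\{1,2\}$, as long as this maximum is positive.
Theorem~\ref{th:main} gives the following; the case treated in \cite{Min} is that of linear weights.

\begin{cor}
On a valuated delta-matroid with initial feasible set $F_0$, this algorithm adds or removes each element at most once.
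After $O(n^3)$ evaluations it stops at an optimal set nearest to $F_0$.
Every set $F$ it visits is optimal among the sets $F'$ with $|F'\triangle F_0|\le|F\triangle F_0|$.
\end{cor}

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorems \ref{th:main} and \ref{th:center}}

We use four lemmas.
In all of them $f$ is a valuated jump system, and in Lemmas~\ref{lem:param} and~\ref{lem:key} it is assumed to have a minimizer.

\begin{lem}\label{lem:jump}
The set $\dom f$ is a jump system, and so is $\arg\min f$ if it is nonempty.
\end{lem}

\begin{lem}\label{lem:param}
Let $u\in\Z^n$.
Each $A_\lambda(u)$ is a jump system contained in $\{y\mid\norm{y-u}\le\mu(u)\}$.
It equals $M^*(u)$ for small $\lambda$, and if $u\in\dom f$ it equals $\{u\}$ for large $\lambda$.
Furthermore, let $z\in P(u)$.
\begin{itemize}
\item[\rm(i)] If $z$ does not minimize $f$, then some $A_\lambda(u)$ contains both $z$ and a vector farther from $u$ than $z$.
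\item[\rm(ii)] If $u\in\dom f$ and $z\ne u$, then some $A_\lambda(u)$ contains both $z$ and a vector closer to $u$ than $z$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:slope}
For $x\in\dom f$ and $y\in\Z^n$ we have $f(y)\ge f(x)-\sigma(x)\norm{y-x}$.
In particular, $x$ minimizes $f$ if and only if $\sigma(x)=0$.
\end{lem}

\begin{lem}\label{lem:key}
Let $z,y\in A_\lambda(u)$ and $\eta\in\{+1,-1\}$ satisfy $\eta(\norm{y-u}-\norm{z-u})>0$.
Then there is a step $d$ such that
\[
z+d\in A_\lambda(u),\qquad \norm{z+d-u}=\norm{z-u}+\eta\norm d .
\]
Consequently $f(z+d)=f(z)-\eta\lambda\norm d$.
\end{lem}

Fix $u\in\Z^n$.
If $x\in A_\lambda(u)$, then every $y\in\dom f$ satisfies
\begin{equation}\label{eq:two}
f(x)-f(y)\le\lambda\bigl(\norm{y-u}-\norm{x-u}\bigr)\le\lambda\norm{y-x}.
\end{equation}
Therefore
\begin{equation}\label{eq:upper}
x\in A_\lambda(u)\ \Longrightarrow\ \sigma(x)\le\lambda.
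\end{equation}

Let $x\in P(u)$ with $\sigma(x)>0$, and let $x'$ be any successor of $x$ in \textsc{VJ-Greedy}.
Take $\lambda$ as in Lemma~\ref{lem:param}\,(i), with $z=x$.
Lemma~\ref{lem:key} with $\eta=+1$ provides a step of slope $\lambda$ at $x$, so $\sigma(x)=\lambda$ by \eqref{eq:upper}.
Hence both inequalities in \eqref{eq:two} are equalities for $y=x'$, which means that
\begin{equation}\label{eq:step}
x,x'\in A_{\sigma(x)}(u),\qquad \norm{x'-u}=\norm{x-u}+\norm{x'-x}.
\end{equation}

Now consider a run $x_0,x_1,\dots$ with $x_0\in P(u)$.
By \eqref{eq:step} it stays in $P(u)$, and its distance from $u$ grows by the length of each step.
This distance is at most $\mu(u)$, so the run ends at some $x_m$.
By Lemma~\ref{lem:slope}, $x_m$ minimizes $f$, and hence $x_m\in M^*(u)$.
For every $k$ we obtain
\[
\mu(x_k)\le\norm{x_m-x_k}\le\sum_{j=k}^{m-1}\norm{x_{j+1}-x_j}
=\mu(u)-\norm{x_k-u}\le\mu(x_k),
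\]
where the last inequality is the triangle inequality.
Thus
\begin{equation}\label{eq:geo}
\mu(x_k)=\mu(u)-\norm{x_k-u}.
\end{equation}
The case $k=0$ is Theorem~\ref{th:center}.

For Theorem~\ref{th:main} take $u=x_0$, noting that $x_0\in P(x_0)$ by Lemma~\ref{lem:param}.
The first equation of (i) follows from \eqref{eq:step} and \eqref{eq:geo}.
If $y\in M^*(x_{k+1})$, that equation gives
\[
\mu(x_k)\le\norm{y-x_k}\le\norm{y-x_{k+1}}+\norm{x_{k+1}-x_k}=\mu(x_k),
\]
so $y\in M^*(x_k)$ and $x_{k+1}\in[x_k,y]$.
Conversely, these two conditions give $\norm{y-x_{k+1}}=\mu(x_{k+1})$.
This proves (i).
Part (ii) follows from \eqref{eq:two}, \eqref{eq:upper} and \eqref{eq:step}.

For (iii), we show by induction on $\norm{z-x_0}$ that every $z\in P(x_0)$ occurs in a run.
Let $z\ne x_0$.
By Lemma~\ref{lem:param}\,(ii) and Lemma~\ref{lem:key} with $\eta=-1$, there are $\lambda>0$ and $z'\in A_\lambda(x_0)$ such that $z'$ is closer to $x_0$ than $z$, and $z-z'$ is a step of slope $\lambda$ at $z'$.
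By \eqref{eq:upper} the algorithm may move from $z'$ to $z$, and $z'$ occurs in a run by induction.
The assertion on outputs follows from (i) and $M^*(x_0)\subseteq P(x_0)$.
\qed

\subsection{Proof of Theorem \ref{th:long}}\label{sec:long}

Fix a phase and its value $\lambda$.
For $x\in\dom f$ with $\sigma(x)\le\lambda$, Lemma~\ref{lem:slope} shows that
\[
K(x):=A_\lambda(x)=\{y\mid f(y)=f(x)-\lambda\norm{y-x}\}.
\]
This is a finite jump system containing $x$.
If $z\in K(x)$, then $\sigma(z)\le\lambda$ by \eqref{eq:upper}, and
\begin{equation}\label{eq:nest}
K(z)=\{y\in K(x)\mid z\in[x,y]\}.
\end{equation}
Indeed, $y\in K(z)$ means $f(y)=f(x)-\lambda(\norm{z-x}+\norm{y-z})$, whereas $f(y)\ge f(x)-\lambda\norm{y-x}$ always holds.

Each call of \textsc{Move} replaces $x$ by a vector of $K(x)$.
So $\sigma(x)\le\lambda$ throughout the phase, and by Theorem~\ref{th:main}\,(iii) each call can be simulated by iterations of \textsc{VJ-Greedy}.
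This is the first assertion.

\paragraph{Decrease of the slope.}
Fix $s\in U$, and let $R$ be the set of $t\in U\setminus\{\pm s\}$ not yet treated in the turn of $s$.
We claim that from the end of $\textsc{Move}(s)$ until the end of this turn,
\begin{equation}\label{eq:inv}
\ip s{y-x}\le\sum_{t\in R}\max\{0,\ip t{y-x}\}\qquad(y\in K(x)).
\end{equation}
The right side minus the left side is separable convex in $y$ and vanishes at $x$.
By Proposition~\ref{pr:class}\,(ii) and Lemma~\ref{lem:slope}, it suffices to check \eqref{eq:inv} when $y-x$ is a step.
Thus \eqref{eq:inv} is equivalent to
\begin{equation}\label{eq:block}
x+s,\quad x+2s,\quad x+s+t'\ \notin K(x)\qquad(t'\in U\setminus(R\cup\{\pm s\})).
\end{equation}
After $\textsc{Move}(s)$ there is no such $t'$, and \eqref{eq:block} holds by \eqref{eq:nest} and the maximality of $\alpha$.
Suppose that \eqref{eq:inv} holds and that $\textsc{Move}(s+t)$, with $t\in R$, produces $x'=x+\alpha(s+t)$.
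At each of $x'+s$, $x'+2s$ and $x'+s+t'$, with $t'$ as in \eqref{eq:block}, the left side of \eqref{eq:inv} is at least $\alpha+1$ and the right side is at most $\alpha$.
These vectors are therefore outside $K(x)$, and so is $x'+s+t$ by the maximality of $\alpha$.
Since $K(x')\subseteq K(x)$, condition \eqref{eq:block} holds for $x'$ and $R\setminus\{t\}$.
This proves the claim.

At the end of the turn $R=\emptyset$, so $\ip s{y-x}\le0$ for all $y\in K(x)$.
By \eqref{eq:nest} this remains true for the rest of the phase.
When all $s\in U$ have been treated we have $K(x)=\{x\}$, and hence $\sigma(x)<\lambda$.

\paragraph{Line searches.}
For a call $\textsc{Move}(d)$ let $I=\{\alpha\in\Z\mid\alpha\ge0,\ x+\alpha d\in K(x)\}$.
Membership in $I$ costs one evaluation, and $\max I\le\mu(x)\le\mu(x_0)$.
If $d=s$, then (J-EXC) shows that no two consecutive integers between $0$ and $\max I$ are missing from $I$.
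If $d=s+t$ and $0<\alpha\in I$, apply (J-EXC) to $x+\alpha d$, $x$ and $-t$.
We get $x+as+bt\in K(x)$ with $b\ge 0$ and $(a,b)$ one of $(\alpha,\alpha-1)$, $(\alpha,\alpha-2)$, $(\alpha-1,\alpha-1)$.
By \eqref{eq:inv} we have $a\le b$, so $\alpha-1\in I$ and $I$ is an interval.
In both cases a nonnegative integer $\alpha$ is at most $\max I$ exactly when $\{\alpha,\alpha+1\}$ meets $I$.
Doubling and bisection therefore find $\max I$ with $O(\log(\max I+2))$ evaluations.

\paragraph{Counting.}
If $f$ is integer-valued, the phases have distinct values $\lambda$, all positive multiples of $1/2$ and at most $\sigma(x_0)$.
Each phase lowers $f$ by at least its value $\lambda$.
So the number $p$ of phases satisfies $p\le2\sigma(x_0)$ and $p(p+1)/4\le f(x_0)-\min f$.

Finally let $f=\ip c\cdot+\delta_J$.
A direction $d$ can change $x$ only in the phase with $\lambda=-\ip cd/\norm d$.
It does so at most once in that phase, because $\ip sx$ cannot increase after the turn of $s$.
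There are $2n^2$ directions, and at most half of them satisfy $\ip cd<0$.
\qed

\subsection{Proof of Theorem \ref{th:budget}}

\begin{lem}\label{lem:poly}
Let $h$ be a valuated jump system whose domain lies in a given box with sides at most $L$.
Given a vector of $\dom h$, a minimizer can be found with $O(n^5\log^2(L+2))$ evaluations and a number of arithmetic operations polynomial in $n$ and $\log(L+2)$.
\end{lem}

(i) Restrict $f$ to the box $\{y\mid\norm{y-x_0}_\infty\le r+2\}$.
This changes no slope at a vector within L$_1$-distance $r$ of $x_0$.
The distance from $x_0$ increases along every run, so by Theorem~\ref{th:main}\,(iii) and Lemma~\ref{lem:slope} it suffices to treat the restricted function.

Put $\lambda_j=(2j+1)/4$ for $j=0,1,\dots,2\sigma(x_0)$.
For any given $j$, Lemma~\ref{lem:poly} computes a vector $z_j\in A_{\lambda_j}(x_0)$.
Slopes are multiples of $1/2$, so \eqref{eq:upper} gives $\sigma(z_j)\le j/2$.
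In particular $z_0$ minimizes $f$, and we output it if $\norm{z_0-x_0}\le r$.
Otherwise, since $z_{2\sigma(x_0)}=x_0$ by Lemma~\ref{lem:slope}, bisection finds $j\ge1$ with
\[
\norm{z_j-x_0}\le r<\norm{z_{j-1}-x_0}.
\]

Suppose that $z\in P(x_0)$ and $\sigma(z)<j/2$.
Then $z\in A_\lambda(x_0)$ for some $\lambda<\lambda_{j-1}$: use \eqref{eq:step} if $\sigma(z)>0$, and Lemma~\ref{lem:param} if $\sigma(z)=0$.
Adding the optimality inequalities for $z$ and $z_{j-1}$ gives
\[
(\lambda_{j-1}-\lambda)\bigl(\norm{z-x_0}-\norm{z_{j-1}-x_0}\bigr)\ge0,
\]
so $\norm{z-x_0}>r$.
It follows that $\sigma(z_j)=j/2$, and that one phase of \textsc{VJ-LongStep} started at $z_j$ leaves the ball of radius $r$ around $x_0$.

In the call of \textsc{Move} that leaves the ball, take instead the largest $\alpha\in I$ for which $z=x+\alpha d$ stays in it.
This vector lies on a run from $x_0$ through $x$, so $z\in P(x_0)$ and $\norm{z-x_0}=\norm{x-x_0}+\alpha\norm d$.
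The description of $I$ in Section~\ref{sec:long} gives $\norm{z-x_0}\ge r-1$.
The bound on $f(z)$ follows from Theorem~\ref{th:main}\,(ii).
In the constant-parity case all feasible vectors are at even distance from $x_0$, so none in the ball is farther from $x_0$ than $z$.

(ii) Let $J$ consist of the vectors of $\{0,1\}^n$ with even sum, and let $x_0=\zero$.
Adding any odd vectors to $J$ gives a delta-matroid; this construction appears in \cite{FMN}, and it also follows from Example~\ref{ex:parity} and Lemma~\ref{lem:jump}.
For the objective $-x(N)$, the optimal value of (VJM$_r$) is $-(r-1)$ on $J$.
It is $-r$ on $J\cup\{v\}$ for each $v\in\{0,1\}^n$ with $v(N)=r$.
An algorithm that does not query some such $v$ on $J$ gives the same output on both instances, and is wrong on one.
\qed

\section{Proofs of Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:jump}}

Let $K$ be either of the two sets.
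Suppose that $(x,y,s)$ violates (J-EXC) for $K$, with $\norm{x-y}$ as small as possible.
Then $\norm{x-y}\ge3$.
After translating, reflecting and permuting coordinates, we may assume $x=\zero$, $y\ge\zero$ and $s=\chi_1$.
Any $z\in K\cap[x,y]$ with $z(1)>0$ gives a violating triple $(x,z,s)$, and so equals $y$.
Hence the linear function
\[
\ell(z)=z(N)-\frac{y(N)}{y(1)}\,z(1)
\]
vanishes at $x$ and $y$ and is positive on the rest of $K\cap[x,y]$.
Let $\varepsilon>0$ be small.
If $K=\arg\min f$, the minimizers of $f+\varepsilon\ell$ on $[x,y]$ are exactly $x$ and $y$.
If $K=\dom f$, the same is true of
\[
f(z)+\frac{f(x)-f(y)}{y(1)}\,z(1)+\frac{\ell(z)}{\varepsilon}.
\]
Either case contradicts (VJ).
\qed

\subsection{Proof of Lemma \ref{lem:param}}

Write $\rho(y)=\norm{y-u}$ and $F=\{y\in\dom f\mid\rho(y)\le\mu(u)\}$.
For every $\lambda>0$, a vector outside $F$ has a larger value of $f+\lambda\rho$ than the vectors of $M^*(u)$.
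So $A_\lambda(u)$ is the set of minimizers over the finite set $F$.
This gives its form for small and for large $\lambda$.
It is a jump system by Proposition~\ref{pr:class}\,(i) and Lemma~\ref{lem:jump}.

Let $z\in A_{\kappa}(u)$ with $\kappa>0$.
In case (i), the vectors of $M^*(u)$ have a smaller value of $f$ than $z$, so they are farther from $u$.
Hence
\[
\lambda=\max\Bigl\{\frac{f(z)-f(y)}{\rho(y)-\rho(z)}\Bigm| y\in F,\ \rho(y)>\rho(z)\Bigr\}
\]
satisfies $0<\lambda\le\kappa$.
The inequality $f(z)+\lambda\rho(z)\le f(y)+\lambda\rho(y)$ holds for the farther $y\in F$ by the definition of $\lambda$, and for the other $y\in F$ because $\lambda\le\kappa$.
It is an equality for a vector attaining the maximum.
In case (ii), the same argument applies to
\[
\lambda=\min\Bigl\{\frac{f(y)-f(z)}{\rho(z)-\rho(y)}\Bigm| y\in F,\ \rho(y)<\rho(z)\Bigr\}\ge\kappa,
\]
where the set is nonempty since $u\in F$.
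\qed

\subsection{Proof of Lemma \ref{lem:slope}}

We may assume $f(y)<f(x)$.
Restricting $f$ to $[x,y]$ does not increase $\sigma(x)$, so we may also assume that $f$ has a minimizer.
By Lemma~\ref{lem:param} with $u=z=x$, some $A_\lambda(x)$ is a jump system containing $x$ and another vector.
By (J-EXC) it contains $x+d$ for a step $d$.
This step has slope $\lambda$, so $\lambda\le\sigma(x)$.
Since $x\in A_\lambda(x)$, we have $f(y)\ge f(x)-\lambda\norm{y-x}$, and the lemma follows.
\qed

\subsection{Proof of Lemma \ref{lem:key}}

Let $\rho=\norm{\cdot-u}$, let $\hat\rho$ be its chord on $[z,y]$, and let $\gamma=\min(f+\lambda\rho)$.
For $w\in[z,y]$ we have
\begin{equation}\label{eq:chord}
f(w)+\lambda\hat\rho(w)\ge f(w)+\lambda\rho(w)\ge\gamma,
\end{equation}
with equality throughout for $w=z$ and $w=y$.
Let $K$ be the set of minimizers of $f+\lambda\hat\rho$ on $[z,y]$.
It contains $z$ and $y$, and it is a jump system by Proposition~\ref{pr:class}\,(i) and Lemma~\ref{lem:jump}.
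Both inequalities in \eqref{eq:chord} are tight on $K$.
Therefore $K\subseteq A_\lambda(u)$, and $\hat\rho=\rho$ on $K$ because $\lambda>0$.

The function $\delta_K-\eta\hat\rho$ is a valuated jump system by Proposition~\ref{pr:class}\,(ii), and its value at $y$ is smaller than at $z$.
By Lemma~\ref{lem:slope} there is a step $d$ with $z+d\in K$ and
\[
\eta\bigl(\rho(z+d)-\rho(z)\bigr)>0.
\]
The left side is an integer that is at most $\norm d\le2$ and has the same parity as $\norm d$.
Hence it equals $\norm d$.
\qed

\subsection{Proof of Lemma \ref{lem:poly}}

We use the domain reduction method, which Shioura and Tanaka \cite{ST} applied to (JSC) and to jump M-convex functions.
Here Theorem~\ref{th:main} supplies the cuts, and we do not try to optimize the exponent.
We need the following consequence of Lov\'asz's work \cite{Lo}; a proof is included in Appendix~\ref{app:lovasz}.

\begin{pro}[Lov\'asz]\label{pr:lovasz}
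Let $J$ be a finite jump system, and let $C$ be a box all of whose sides have positive length.
If the convex hulls of $J$ and $C$ meet, then $J\cap C\ne\emptyset$.
\end{pro}

We maintain a box $B$ containing a minimizer of $h$, and a vector of the jump system $J=B\cap\dom h$.
A round begins by minimizing and maximizing each coordinate over $J$.
Let $a_i\le b_i$ be the extreme values of coordinate $i$, and put $w_i=b_i-a_i$.
Let $C$ be the box whose $i$-th side is
\[
\Bigl[\,\Bigl\lfloor a_i+\frac{w_i}{2n}\Bigr\rfloor,\ \Bigl\lceil b_i-\frac{w_i}{2n}\Bigr\rceil\,\Bigr]\quad\text{if }w_i>0,
\qquad [a_i,a_i+1]\quad\text{if }w_i=0.
\]
All sides have positive length since $n\ge2$.
The average of the $2n$ vectors just computed lies in the convex hull of $C$, so $J\cap C\neq\emptyset$.
We find $x\in J\cap C$ by minimizing the L$_1$-distance to $C$ over $J$.

Each of these $2n+1$ problems has an integer-valued separable convex objective with slopes at most one.
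By Theorem~\ref{th:long} it takes at most two phases, and every line search has $\max I\le L$.
Together they cost $O(n^3\log(L+2))$ evaluations.

Now perform one iteration of \textsc{VJ-Greedy} for $h+\delta_B$ at $x$.
If the algorithm stops, then $x$ minimizes $h$.
Otherwise let $x'$ be the next vector, and choose $i$ with $x'(i)\ne x(i)$; by symmetry assume $x'(i)>x(i)$.
By Theorem~\ref{th:main}\,(i), the box $\{y\in B\mid y(i)\ge x(i)+1\}$ contains a minimizer.
It also contains $x'$, and we take it as the new $B$.
The new value of $w_i$ is at most $b_i-x(i)-1<(1-\frac1{2n})w_i$, and no $w_j$ increases.
Hence there are $O(n^2\log(L+2))$ rounds.
\qed

\appendix
\section*{Appendix}

\section{Derivation of Theorem \ref{th:min}}\label{app:min}

We have $t^*\ne-s^*$, since $f(x+s^*+t^*)<f(x)$.
By Corollary~\ref{cor:repair} it therefore remains to show $\mu(x+s^*)=\mu(x)-1$.
This means that $s^*\in\inc(x,y)$ for some $y$ in the set $M=M^*(x)$.
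Call a step \emph{improving} if its slope is positive.
The candidates for $s^*$ are the vectors in $\inc(\zero,d)$ for the improving steps $d$ at $x$.
We modify $g$ twice.

First add $\varepsilon\norm{y-x}-\varepsilon^2\ip{s^*}{y-x}$ to $g(y)$.
For small $\varepsilon>0$, the improving steps at $x$ are unchanged and $s^*$ becomes the unique best candidate.
Every vector at distance more than $\mu(x)$ from $x$ is now worse than the vectors of $M$, and only finitely many other vectors remain.
So for small $\varepsilon$ minimizers exist and all lie in $M$.

Next, for an odd positive integer $q$, replace each $g_i$ by a function whose consecutive differences are the $q$-th powers of those of $g_i$.
This preserves convexity.
A step changes $g$ by a sum of at most two signed differences, and $a+b$ has the same sign as $a^q+b^q$.
Hence the improving steps are unchanged at every vector of $J$, and by Lemma~\ref{lem:slope} so are the minimizers.

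Let $d$ be an improving step at $x$, and let $a\le b$ be its two signed differences before the second modification, with $b=a$ if $\norm d=1$.
Then $a\le b<-a$, and $a$ is the least value of $g(x+s)-g(x)$ over $s\in\inc(\zero,d)$; for $d=2s$ this uses convexity.
The new slope of $d$ is $-(a^q+b^q)/2$, whose $q$-th root tends to $-a$.
So for large $q$, every step $d$ of maximum slope has $s^*\in\inc(\zero,d)$.
By Theorem~\ref{th:main}\,(i), some minimizer $y$ of the modified problem satisfies $x+d\in[x,y]$.
Then $y\in M$ and $s^*\in\inc(x,y)$.
\qed

\section{Proof of Proposition \ref{pr:lovasz}}\label{app:lovasz}

Suppose $J\cap C=\emptyset$.
Allowing infinite bounds, enlarge $C$ to a maximal product of intervals disjoint from $J$.
By maximality every finite bound has a \emph{witness}, that is, a vector of $J$ that violates this bound by one and satisfies all the others.
No coordinate has two finite bounds: its interval contains at least two integers, so (J-EXC) applied to the two witnesses in this coordinate would give a vector of $J\cap C$.
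After reflections, $C=\{y\mid y(i)\ge l(i)\ (i\in I)\}$ for a nonempty $I\subseteq N$.

Let $y,y'$ be witnesses for distinct $i,j\in I$, and apply (J-EXC) to $y$, $y'$ and $\chi_i$.
The resulting vector $y+\chi_i+t$ can lie outside $C$ only if $t=-\chi_j$ and $y(j)=l(j)$.
Thus every witness $y$ satisfies $y(I)=l(I)-1$.

Fix a witness $y$.
A step $d$ with $d(I)>0$ is nonnegative on $I$.
If $y+d$ were in $J$, it would either lie in $C$ or be a witness with a larger sum over $I$, and both are impossible.
By Proposition~\ref{pr:class}\,(ii) and Lemma~\ref{lem:slope}, $y$ maximizes the sum over $I$ on $J$.
So $z(I)\le l(I)-1$ on $J$ and $z(I)\ge l(I)$ on $C$, and the convex hulls are disjoint.
\qed

\end{document}
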